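# A Short Proof of the Kenyon–Rémila Theorem on Strip-Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that strip-packing has an asymptotic fully polynomial approximation scheme. For $0<\varepsilon\le1$, any $n$ rectangles with sides at most 1 are packed, without rotation, within height $(1+\varepsilon)\mathrm{Opt}+O(1/\varepsilon^2)$, in time polynomial in $n$ and $1/\varepsilon$. The proof needs no linear-programming solver, no approximation scheme for knapsack, and no separate shelf heuristic for narrow rectangles.

*Key words.* Strip-packing, cutting stock, approximation scheme, quadratic potential.

## 1. Introduction.

**1.1. Results.** An instance of *strip-packing* is a list $L$ of $n$ rectangles with widths and heights in $(0,1]$. They must be placed, unrotated and with disjoint interiors, in the strip $[0,1]\times[0,\infty)$, using as little height as possible. Let $\mathrm{Opt}(L)$ be the optimal height and $A(L)$ the height used by an algorithm $A$. The problem contains bin-packing and is therefore *NP*-hard.

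We reprove the main theorem of Kenyon and Rémila (2000), in the following explicit form.

**THEOREM 1.** *There is an algorithm $A$ that takes a list $L$ of $n$ rectangles with sides at most 1 and a number $\varepsilon\in(0,1]$, and packs $L$ in the strip of width 1 with*

$$A(L)\le(1+\varepsilon)\,\mathrm{Opt}(L)+9/\varepsilon^2+9/\varepsilon+5.$$

*It performs $O(n\log n+\varepsilon^{-13})$ arithmetic operations and comparisons. On rational input, its bit complexity is polynomial in the input length and $1/\varepsilon$.*

For $\varepsilon>1$, one runs the algorithm with $\varepsilon=1$. For comparison, the original proof gives the additive term $16/\varepsilon^2+16/\varepsilon+5$.

Kenyon and Rémila built on the bin-packing schemes of Fernandez de la Vega and Lueker (1981) and Karmarkar and Karp (1982). Bougeret et al. (2011) and Sviridenko (2012) modified their algorithm and lowered the additive term to $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Jansen and Solis-Oba (2009) lowered it to 1, with a running time that is not polynomial in $1/\varepsilon$. We do not reprove these refinements.

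The earlier work closest to ours in aim is that of Han et al. (2006). They pile the rectangles into "slips" of one common height and pass the slips to a bin-packing algorithm. The reduction is simple, but its analysis invokes the Kenyon–Rémila bound as a lemma, and the resulting scheme calls the Karmarkar–Karp algorithm.

**1.2. Methods.** The original proof has three substantial parts. It rounds the wide rectangles and compares the fractional optima of several auxiliary lists. It solves a configuration linear program by citing Karmarkar and Karp, whose method combines the ellipsoid algorithm with approximate knapsack. Finally, it inserts the narrow rectangles by a shelf heuristic, which needs its own analysis. We make two changes.

First, a queueing rule replaces the solver. Items of each type arrive at a steady rate, and the price of an item is the length of its queue. Whenever some bin would be worth at least a fixed threshold, we fill it. Prices are small integers, so the knapsack problem is solved exactly. The analysis is one computation with a sum of squares. It needs only one inequality about the optimum, which is read directly from a packing of the original list.

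Second, all rectangles, wide or narrow, are packed by the same operation: take the next few in order of width and pile them in a column. A single integral bounds the waste in all columns together.

Several ingredients are borrowed. The sorted stack cut at equal intervals, the layers with one unit of headroom, and the use of an area bound for narrow rectangles are due to Kenyon and Rémila. Columns of consecutive rectangles are the slips of Han et al., here with varying heights. Pricing configurations by knapsack goes back to Gilmore and Gomory (1961). Using queue lengths as prices, with a quadratic potential, is the idea of max-weight scheduling (Tassiulas and Ephremides 1992). Related potentials were used for online bin-packing by Csirik et al. (2006) and Gupta and Radovanović (2020). It is also known that the ellipsoid method can be avoided (Plotkin et al. 1995, Young 1995), by using exponential prices and approximate knapsack. Our contribution is a combination of these ideas that can be proved in full in a few paragraphs.

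## 2. The algorithm.

**2.1. Definitions.** Let $S\le\mathrm{Opt}(L)$ be the total area of the rectangles, and put

$$k=\lceil 3/\varepsilon\rceil\ge3,\qquad g=S/k.$$

Sort the rectangles by nonincreasing width and pile them in this order, starting at level 0, to form the *stack*. Each rectangle occupies a half-open interval $[a,b)$ of levels. Let $w(t)$ be the width of the rectangle at level $t$, with $w(t)=0$ above the stack and $w(t)=1$ for $t<0$. Then $w$ is nonincreasing and $\int_0^\infty w(t)\,dt=S$.

Sample the stack at multiples of $g$: let $v_i=w(ig)$, and let $m$ be the least index $i\ge 0$ with $v_i\le1/k$. Since $k^2g\cdot w(k^2g)\le S=kg$, we have $m\le k^2$. The indices $0,\dots,m-1$ are called *types*, and an *item* of type $i$ has size $v_i>1/k$.

A *configuration* is a vector $c\in\mathbb Z_{\ge0}^m$ with $\sum_i c_iv_i\le1$, that is, the contents of one bin. It has fewer than $k$ items, so its Euclidean norm satisfies $\|c\|^2\le k^2$. For a vector of *prices* $q\in\mathbb Z_{\ge0}^m$, let

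$$M(q)=\max\{q\cdot c:\ c\text{ is a configuration}\}.$$

A single item is a configuration, so $q_i\le M(q)$ for all $i$. We write $\mathbf 1$ for the all-ones vector.

**2.2. Choosing the configurations.** If $m=0$, this subsection is vacuous and produces no configurations.

**2.2.1. From queues to bins.** Put $P=k^3$ and $r=k^5$. The following procedure packs $r$ items of each type into bins. The number of waiting items of type $i$ is $q_i$, and initially $q=0$.

> Repeat $r$ times:
>
> (a) Add one item to each queue: $q\leftarrow q+\mathbf 1$.
>
> (b) While some configuration $c$ has $q\cdot c\ge P$, fill a bin with $\min(c_i,q_i)$ waiting items of each type $i$, and remove these items from the queues.
>
> At the end, put each item still waiting in a bin of its own.

Every bin is a nonzero configuration, so there are at most $rm\le k^7$ bins.

The test in (b) is a standard dynamic program. Let $W(p)$ be the least total size of a multiset of items of total price at least $p$. Then $W(p)=0$ for $p\le0$, and

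$$W(p)=\min\{v_i+W(p-q_i):\ q_i>0\}\qquad(1\le p\le P),$$

where an empty minimum is $\infty$. A suitable $c$ exists exactly when $W(P)\le1$, and it is found by tracing back. This takes $O(mP)=O(k^5)$ operations.

**LEMMA 1.** *Suppose that $\lambda\ge0$ satisfies $\sum_iq_i\le\lambda M(q)$ for all price vectors $q$. Then the number $N$ of bins used satisfies*

$$\frac Nr\le\frac{2k}{2k-1}\,(\lambda+1).$$

**PROOF.** We follow $\|q\|^2$. Before each execution of (a) we have $M(q)<P$. Hence (a) increases $\|q\|^2$ by

$$2\sum_iq_i+m\le2\lambda P+k^2=k^2(2k\lambda+1).$$

Filling a bin in (b) replaces $q$ by the positive part of $q-c$. Hence it decreases $\|q\|^2$ by at least

$$\|q\|^2-\|q-c\|^2=2\,q\cdot c-\|c\|^2\ge2P-k^2=k^2(2k-1).$$

Since $\|q\|^2$ starts at 0 and is never negative, (b) fills at most $r(2k\lambda+1)/(2k-1)$ bins in all. At the end, $q_i\le M(q)<P$ for each $i$, so at most $mP\le r$ items are still waiting. Adding these two counts gives the bound. □

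The procedure does not need to know $\lambda$.

**2.2.2. From many bins to few configurations.** The next lemma is Carathéodory's theorem, with its usual proof.

**LEMMA 2.** *From the $N$ bins one can compute, in $O(Nm^3)$ operations, at most $m$ configurations $c^j$ and weights $x_j\in(0,1]$ such that*

$$\sum_jx_jc^j=\mathbf 1\qquad\text{and}\qquad\sum_jx_j\le N/r.$$

**PROOF.** The bins sum to $r\mathbf 1$. We insert them one at a time, each with weight $1/r$, into a family that we keep linearly independent.

If an insertion creates a dependence $\sum_jz_jc^j=0$, then $z\ne0$ is unique up to scaling, and Gaussian elimination finds it. Choose its sign so that $\sum_jz_j\ge0$; then some $z_j$ is positive. Replace $x$ by $x-\theta z$, where $\theta=\min\{x_j/z_j:z_j>0\}$, and delete the members of weight 0. This preserves $\sum_jx_jc^j$, keeps the weights positive, and does not increase $\sum_jx_j$. It also restores independence, because a member with $z_j\neq0$ is deleted.

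The final family is independent, so it has at most $m$ members. Each $c^j$ has an entry at least 1, so $\sum_jx_jc^j=\mathbf 1$ forces $x_j\le1$. □

**2.3. From configurations to a strip-packing.** A configuration $c^j$ of weight $x_j$ receives a horizontal *layer* of the strip, of height $y_j+1$, where $y_j=gx_j\le g$. We call $y_j$ the *nominal height* of the layer and of its columns.

To *add a column* to layer $j$, remove rectangles from the bottom of the stack until their total height is at least $y_j$ or none remain. Pile them, left-aligned, on the floor of the layer, immediately to the right of its earlier columns. If no rectangles remain beforehand, do nothing.

A column has height less than $y_j+1$, so it fits vertically. Its width is $w(a)$, where $a$ is the total height of the rectangles removed before it. We say that the column *starts at* $a$.

**2.4. The overall algorithm.**

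1. Sort the rectangles by width and compute $v_0,\dots,v_m$.
2. Compute the configurations $c^j$ and weights $x_j$ as in §2.2.
3. If $\sum_jx_j<k+3$, append $k+3$ zero configurations of equal weight, chosen to bring the sum to exactly $k+3$. (These weights lie in $(0,1]$.) Lay out one layer for each configuration.
4. For $i=0,\dots,m-1$ in this order, add $c^j_i$ columns to each layer $j$.
5. For each layer in turn, add columns as long as rectangles remain and its free width is at least $1/k$.

**REMARK ON GUILLOTINE CUTS.** The packing can be cut in four stages: between layers, between columns, between rectangles, and finally to trim the widths. The original construction uses five.

## 3. The analysis.

It remains to find a value of $\lambda$ for Lemma 1 and to show that all rectangles fit.

**LEMMA 3.** *Every price vector $q$ satisfies $\sum_iq_i\le(\mathrm{Opt}(L)/g+1)\,M(q)$.*

**PROOF.** Assume $m\ge1$. For $1\le i<m$, give color $i$ to the part of the stack between levels $(i-1)g$ and $ig$. It consists of horizontal slices of rectangles. These slices have total height $g$, and each has width at least $v_i$.

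Take any packing of $L$, of height $H$, with the rectangles colored in this way. Let $c_i(y)$ be the number of slices of color $i$ met by the horizontal line at height $y$, and put $c_0(y)=0$. For all but finitely many $y$, the widths of the slices met add up to at most 1, so $c(y)$ is a configuration. Also $\int_0^Hc_i(y)\,dy=g$ for $1\le i<m$. Therefore

$$g\sum_{i\ge1}q_i=\int_0^Hq\cdot c(y)\,dy\le H\,M(q).$$

Divide by $g$, minimize over packings, and add $q_0\le M(q)$. □

**LEMMA 4.** *In Steps 4 and 5, every column fits in its layer and every rectangle is placed.*

**PROOF.** Until the stack runs out, each column removes at least its nominal height from the stack. In Step 4, the columns requested for one type $i$ have total nominal height $\sum_jc^j_i\,gx_j=g$. So every column made for type $i$ starts at some $a\ge ig$, and has width at most $v_i$. Layer $j$ thus receives total width at most $\sum_ic^j_iv_i\le1$. For the same reason, every column made in Step 5 starts at some $a\ge mg$. Its width is at most $v_m\le1/k$, so it fits too.

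Suppose that a rectangle remains at the end. Then the columns of each layer have total width greater than $1-1/k$, and $\sum_jy_j\ge(k+3)g$ by Step 3. Summing over all columns, with $a$ the start and $y$ the nominal height of a column, we get

$$\sum y\,w(a)>(1-1/k)(k+3)\,g\ge(k+1)\,g=S+g.$$

On the other hand, the intervals $[a,a+y)$ are disjoint. On such an interval $w(a)\le w(t-g)$, because $y\le g$. Hence

$$\sum y\,w(a)\le\int_0^\infty w(t-g)\,dt=S+g,$$

a contradiction. □

**PROOF OF THEOREM 1.** Write $\mathrm{Opt}$ for $\mathrm{Opt}(L)$, and recall that $g\le\mathrm{Opt}/k$ and $k\ge3$. By Lemmas 1–3, the weights found in Step 2 satisfy

$$g\sum_jx_j\le\frac{2k}{2k-1}\,(\mathrm{Opt}+2g)\le\frac{2k+4}{2k-1}\,\mathrm{Opt}\le\Bigl(1+\frac3k\Bigr)\mathrm{Opt}.$$

If Step 3 appends configurations, the left side becomes $(k+3)g=(1+3/k)S$, so the last bound still holds. There are at most $k^2+k+3$ layers, and by Lemma 4 they contain all of $L$. Since $3/\varepsilon\le k<3/\varepsilon+1$,

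$$A(L)\le\sum_j(gx_j+1)\le\Bigl(1+\frac3k\Bigr)\mathrm{Opt}+k^2+k+3\le(1+\varepsilon)\,\mathrm{Opt}+\frac9{\varepsilon^2}+\frac9\varepsilon+5.$$

Step 1 takes $O(n\log n+k^2)$ operations. Step 2 runs the dynamic program $O(k^7)$ times and then applies Lemma 2, for $O(k^{13})$ operations in all. Steps 3–5 take $O(n+k^4)$ operations, because each column contains a rectangle.

Finally, on rational input all numbers have polynomial length. Each finite $W(p)$ is a sum of at most $P$ input widths. After each completed insertion in Lemma 2, the vector $rx$ is the unique solution of a linear system with at most $k^2$ unknowns and integer data in $[0,r]$. Its length is therefore polynomial in $k$, by Cramer's rule. □

## 4. Remarks.

The constant 1 for the headroom of a layer can be replaced by the largest rectangle height $h_{\max}$. The same proof then gives the bound $(1+\varepsilon)\mathrm{Opt}(L)+O(h_{\max}/\varepsilon^2)$ for rectangles of arbitrary heights.

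The number of operations in Step 2 is bounded in terms of $\varepsilon$ alone. The values of $P$ and $r$ were chosen to keep Lemma 1 short, and we have not tried to optimize the exponent 13.
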